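\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Convergence analysis of OT-Flow in the joint limit:\\ overfitting as a pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OT-Flow trains a continuous normalizing flow by minimizing the negative log-likelihood of $N$ samples plus $1/\alpha$ times the kinetic energy. We determine what the trained flow converges to when $N$, $\alpha$ and the capacity of the model grow together. We work in dimension $d\ge3$, with velocity fields whose second derivatives are bounded by $M\ll N^{1/d}$ and whose Lipschitz constant grows slowly. First, we compute the leading term of the Monte Carlo error, uniformly over all flows. Second, we show that if $\alpha MN^{-1/d}\to\beta<\infty$, the rescaled loss almost surely $\Gamma$-converges to the Benamou--Brenier action minus $\kappa\beta\iint\rho^{1-1/d}$, where $\kappa>0$ depends only on $d$. Thus overfitting turns optimal transport into a mean field planning problem, whose minimizers solve a compressible Euler system. If $\beta=\infty$, which includes plain maximum likelihood, the flow passes through the uniform distribution, whatever the data and the prior are. In all cases the generated distribution is asymptotically correct.
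\end{abstract}

{\small\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 60D05; 68T07}

\section{Introduction}

Continuous normalizing flows (CNFs) \cite{chen,ffjord} are generative models that carry a data distribution $\rho_0$ to a prior $\rho_1$ along an ordinary differential equation, and produce samples by running the equation backward. For a velocity field $v$, the trajectory $z$ and the log-determinant $\ell=\log\det\nabla z$ solve
\begin{equation}\label{eq:ode}
\partial_tz=v(z,t),\qquad \partial_t\ell=(\dv v)(z,t),\qquad z(x,0)=x,\quad \ell(x,0)=0 .
\end{equation}
The likelihood does not determine the path between the two distributions. OT-Flow \cite{onken}, following \cite{finlay}, selects a path by adding the kinetic energy to the cost:
\begin{equation}\label{eq:cost}
\KL[\rho(1)\|\rho_1]+\frac1\alpha\int_0^1\!\!\int\rho|v|^2\,dx\,dt .
\end{equation}
By the Benamou--Brenier formula \cite{bb}, a large $\alpha$ should give the optimal transport (OT) path, on which particles move along straight lines at constant speed.

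Jing and Li \cite{jl} studied two limits of this model on a bounded domain $D$. As $\alpha\to\infty$, the problem \eqref{eq:cost} $\Gamma$-converges to OT. For fixed $\alpha$ and a fixed network with clipped parameters, the loss computed from $N$ samples $\Gamma$-converges to \eqref{eq:cost}. In their analysis clipping bounds the first and second derivatives of $v$, and the Monte Carlo error is then controlled by the $W_1$ distance between $\rho_0$ and the empirical measure, which is of order $N^{-1/d}$. They close by proposing to let the network grow with $N$ and to send $\alpha$ to infinity.

In such a joint limit two small quantities compete to select the path: the penalty and the Monte Carlo error. We therefore ask: \emph{which path does the Monte Carlo error prefer, and what does OT-Flow converge to when the two are comparable?}

The error turns out to have a deterministic leading term. The loss sees $\dv v$ only at the moving samples, whose spacing is about $s=(N\rho)^{-1/d}$. A field with $|\nabla^2v|\le M$ can raise its divergence at the samples by about $Ms$. This needs a perturbation of size only $Ms^2$, which the kinetic energy does not notice. A flow is thus rewarded for spreading the samples out at intermediate times, since this leaves more room to overfit. Our main result, Theorem \ref{thm:main}, makes this exact. If $\alpha MN^{-1/d}\to\beta<\infty$, the trained flows converge to the solutions of
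\begin{equation}\label{eq:plan}
\min_{\rho,v}\int_0^1\!\!\int_D\Big(\rho|v|^2-\kappa\beta\,\rho^{1-1/d}\Big)dx\,dt,\qquad
\partial_t\rho+\dv(\rho v)=0,\quad\rho(0)=\rho_0,\quad\rho(1)=\rho_1 .
\end{equation}
This is a mean field planning problem \cite{ops}. Its solutions satisfy the Euler equations with pressure $-\frac{\kappa\beta}{2d}\rho^{1-1/d}$. For $\beta>0$ they are not OT paths, unless both $\rho_0$ and $\rho_1$ are uniform. If $\beta=\infty$, the intermediate densities converge to the uniform density on $D$. This identifies an implicit bias of CNFs trained with no penalty at all.

Among earlier finite sample results, Scagliotti and Farinelli \cite{sf} obtain a large data $\Gamma$-limit for linear-control neural ODEs at fixed regularization. Marzouk, Ren, Wang and Zech \cite{mrwz} prove rates for the density learned by a maximum likelihood CNF. Their results concern the endpoint of the flow and need a finite entropy integral. For the classes considered here that integral diverges, a regime whose study goes back to Birg\'e and Massart \cite{bm}. Zhang and Katsoulakis \cite{zk} describe generative flows as mean field games in which the running cost is chosen by the user. In \eqref{eq:plan} the running cost is created by the sample, and we know of no earlier result of this kind.

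The integral $\int\rho^{1-1/d}$ is familiar from the Beardwood--Halton--Hammersley theorem \cite{bhh} and from random matching \cite{dy,bbo,gt}, and we borrow the subadditive method of these works. That method gives upper and lower bounds with two constants, attached to two boundary conditions. For matching, their equality was conjectured in \cite{bbo}, and results of this type have recently been proved in \cite{hw,xu}. We need the corresponding equality for a constraint on second derivatives, and obtain it by a reflection argument. We also need the asymptotics to hold simultaneously for all flows, because the flow is chosen after seeing the sample.

Section \ref{sec:setup} fixes the setting, and section \ref{sec:limit} studies problem \eqref{eq:plan}. In section \ref{sec:mc} we compute the leading term of the Monte Carlo error. The convergence theorem is proved in section \ref{sec:conv}, and its scope is discussed in section \ref{sec:dis}.

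\section{Setup and notations}\label{sec:setup}

Let $d\ge3$ and $q=1-1/d$. Let $D\subset\R^d$ be a bounded connected open set with smooth boundary and outer normal $\mathbf n$. The probability densities $\rho_0,\rho_1$ are smooth and positive on $\bar D$. For the usual model $\rho_1$ is the normalized restriction of the Gaussian. Constants $C$ depend only on $D,\rho_0,\rho_1$ unless stated otherwise. We use the operator norm for $\nabla v$ and the Euclidean norm for the array $\nabla^2v$ of second spatial derivatives. Another norm for $\nabla^2v$ would only change the value of $\kappa$.

A \emph{velocity field} is a smooth map $v:\bar D\times[0,1]\to\R^d$ with $v\cdot\mathbf n=0$ on $\partial D$. Its flow maps $z_t=z(\cdot,t)$ are diffeomorphisms of $\bar D$. Put $\rho^v(t)=(z_t)_\#\rho_0$ and $m^v=\rho^vv$. We call $v$ \emph{connecting} if $\rho^v(1)=\rho_1$.

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\rho_0$, and let $\mu_N=\frac1N\sum_{i\le N}\delta_{X_i}$. For $\alpha_N\in(0,\infty]$ the training loss is
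\begin{equation}\label{eq:loss}
J_N(v)=\int_D\Big[\log\rho_0(x)-\log\rho_1(z_1(x))-\ell(x,1)+\frac1{\alpha_N}\int_0^1|v(z_t(x),t)|^2dt\Big]\mu_N(dx).
\end{equation}
The term $\log\rho_0$ does not affect the minimizers. It is included so that replacing $\mu_N$ by $\rho_0$ gives exactly the cost \eqref{eq:cost}, which we denote by $\bar J_N(v)$.

We measure capacity by the derivative bounds that clipping supplies in \cite[Lemma 4.2]{jl}. Let $V_N$ be the set of velocity fields with
\begin{equation}\label{eq:class}
|v|,\ |\nabla v|,\ |\partial_tv|\le\Lambda_N,\qquad|\nabla^2v|\le M_N .
\end{equation}
With $\lambda_N=M_NN^{-1/d}$, we assume throughout that
\begin{equation}\label{eq:ass}
\alpha_N,\Lambda_N,M_N\to\infty,\qquad\lambda_N\to0,\qquad\Lambda_N=o\big(\log(1/\lambda_N)\big),\qquad\alpha_N\lambda_N\to\beta\in[0,\infty].
\end{equation}
An example with $0<\beta<\infty$ is $M_N=N^a$, $\Lambda_N=\sqrt{\log N}$, $\alpha_N=\beta N^{1/d-a}$, for any $0<a<1/d$. Fields $v_N\in V_N$ are \emph{asymptotic minimizers} if
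\[
J_N(v_N)\le\inf_{V_N}J_N+o(\lambda_N+\alpha_N^{-1}).
\]

Such fields are produced by wide networks trained under the constraints \eqref{eq:class}. To impose the boundary condition, replace the output $u$ of a network by $\Pi u=u-\zeta\,[(u\cdot\mathbf n)\mathbf n]\circ\pi$. Here $\pi$ is the projection onto $\partial D$, and $\zeta$ is a cutoff supported near $\partial D$ and equal to $1$ on it.

\begin{lemma}\label{lem:net}
Fix a smooth non-polynomial activation. For every $N$ and $\delta>0$ there are a width and a clipping radius, independent of the sample, such that some network $u$ with one hidden layer satisfies $\Pi u\in V_N$ and $J_N(\Pi u)\le\inf_{V_N}J_N+\delta$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem and interpolation, $V_N$ is totally bounded for the norm $\sup_t\|v(\cdot,t)\|_{C^1}$. By Gr\"onwall's inequality, $J_N$ is Lipschitz on $V_N$ for this norm, uniformly in the sample. Networks are dense in $C^k$ on compact sets for every $k$ \cite[Theorem 4.1]{pinkus}, and $\Pi$ is bounded on $C^2$ and fixes velocity fields. Approximating $(1-\eps)v$ shows that the fields $\Pi u$ that lie in $V_N$ are dense in $V_N$. Finitely many of them form a net of any given mesh.
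\end{proof}

We regard $(\rho,m)$ as a pair of finite measures on $\bar D\times[0,1]$, with $\rho\ge0$, and write $\Rightarrow$ for weak convergence. Define
\[
A(\rho,m)=\int\Big|\frac{dm}{d\rho}\Big|^2d\rho,\qquad U(\rho)=\int_0^1\!\!\int_D(\rho^{ac})^q\,dx\,dt,\qquad G_\gamma=A-\gamma U\quad(\gamma\ge0),
\]
where $A=\infty$ unless $m\ll\rho$, and $\rho^{ac}$ is the density of the absolutely continuous part of $\rho$. We write $A(v)$, $U(v)$, $G_\gamma(v)$ for the values at $(\rho^v,m^v)$. The functional $A$ is convex and lower semi-continuous \cite[Proposition 5.18]{sant}, and $U$ is concave and upper semi-continuous \cite[Theorem 29.20]{villani}. If $\rho$ has unit mass, H\"older's inequality gives $\|m\|\le A^{1/2}$ and $0\le U\le|D|^{1/d}$.

Let $\cH$ be the set of pairs with $A<\infty$ and
\begin{equation}\label{eq:ce}
\int\partial_t\varphi\,d\rho+\int\nabla\varphi\cdot dm=\int_D\big(\varphi(x,1)\rho_1-\varphi(x,0)\rho_0\big)dx\qquad\forall\varphi\in C^1(\bar D\times[0,1]).
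\end{equation}
For such a pair, $\rho=\rho(t)dt$ with a $W_2$-absolutely continuous curve from $\rho_0$ to $\rho_1$, and $\int_0^1|\rho'|^2dt$ is the least value of $A$ among all $m$ compatible with this curve \cite[Theorem 8.3.1]{ags}. The OT problem is $\min_\cH A$, and \eqref{eq:plan} means $\min_\cH G_{\kappa\beta}$. The indicator $\mathbf 1_\cH$ equals $0$ on $\cH$ and $+\infty$ elsewhere.

We use $\Gamma$-convergence in the sequential sense. Thus $F_N$ $\Gamma$-converges to $F$ if $\liminf F_N(\xi_N)\ge F(\xi)$ whenever $\xi_N\Rightarrow\xi$, and every $\xi$ is the limit of a sequence with $\limsup F_N(\xi_N)\le F(\xi)$.

\section{The limit problem}\label{sec:limit}

\subsection{Approximation by smooth flows}

Let $a,b$ be smooth probability densities on $\bar D$, both at least $c>0$. The \emph{segment} from $a$ to $b$ has density $(1-t)a+tb$ and momentum $\nabla\psi$, where $-\Delta\psi=b-a$ and $\partial_{\mathbf n}\psi=0$. Its action is at most $Cc^{-1}\|a-b\|_{L^2}^2$. In particular $\cH$ is not empty.

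\begin{lemma}\label{lem:dense}
For every $(\rho,m)\in\cH$ there are connecting fields $u_k$ such that $(\rho^{u_k},m^{u_k})\Rightarrow(\rho,m)$, $A(u_k)\to A(\rho,m)$ and $U(u_k)\to U(\rho)$.
\end{lemma}
\begin{proof}
Let $I_s$ be the flow of a smooth compactly supported field on $\R^d$ that points strictly inward on $\partial D$. Push $(\rho,(\nabla I_s)m)$ forward by $I_s$, and mollify in space with a radius that tends to $0$ with $s$ and keeps the support inside $D$. The result $(\rho^s,m^s)$ solves the continuity equation. The push-forward changes $A$ and $U$ by factors $1+O(s)$. By Jensen's inequality, mollification does not increase $A$ or decrease $U$. The endpoints of $\rho^s$ are smooth and converge in $L^2$ to $\rho_0,\rho_1$ as $s\to0$.

For small $\tau>0$, take $1-\tau$ times this pair plus $\tau$ times the segment from $\rho_0$ to $\rho_1$. Its density is at least $\tau/C$. Run this path during $[2\tau,1-2\tau]$. Join its ends to $\rho_0$ and $\rho_1$ by segments during $[\tau,2\tau]$ and $[1-2\tau,1-\tau]$, and stay at rest at all other times. For fixed $\tau$, the action of these two segments tends to $0$ as $s\to0$. Finally mollify in time with radius $\tau/2$, using Jensen's inequality again.

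We obtain a smooth positive density joining $\rho_0$ to $\rho_1$ and a smooth momentum tangent to $\partial D$. Their quotient is a connecting field. Letting $s\to0$ and then $\tau\to0$ gives weak convergence, with $\limsup A\le A(\rho,m)$ and $\liminf U\ge U(\rho)$. Semi-continuity gives the opposite inequalities.
\end{proof}

\subsection{Properties of the minimizers}

\begin{proposition}\label{prop:limit}
For every $\gamma\ge0$, $G_\gamma$ has a minimizer on $\cH$. Let $(\rho,m)$ be one, and $v=dm/d\rho$.
\begin{enumerate}
\item[(i)] In the sense of distributions on $D\times(0,1)$,
\begin{equation}\label{eq:euler}
\partial_t(\rho v)+\dv(\rho v\otimes v)=\frac{\gamma}{2d}\nabla(\rho^{ac})^{q}.
\end{equation}
\item[(ii)] If $\gamma>0$ and $\rho_0,\rho_1$ are not both uniform, then $A(\rho,m)>\min_\cH A$.
\item[(iii)] If $\gamma>0$ and $D$ is convex, the minimizer is unique and $\rho$ is absolutely continuous.
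\end{enumerate}
\end{proposition}
\begin{proof}
Along a minimizing sequence $A$, and hence $\|m\|$, is bounded. Weak compactness and semi-continuity give existence.

(i) Let $\xi\in C_c^\infty(D\times(0,1);\R^d)$ and push $\rho(t)$ forward by $x\mapsto x+s\xi(x,t)$. For small $|s|$ this gives an element of $\cH$ with cost
\[
\int|v+s(\partial_t\xi+(\nabla\xi)v)|^2d\rho-\gamma\iint(\rho^{ac})^q\det(I+s\nabla\xi)^{1/d}dx\,dt .
\]
Its derivative at $s=0$ vanishes, which is \eqref{eq:euler}.

(ii) Suppose that $(\rho,m)$ also minimizes $A=G_0$. Subtracting the two equations \eqref{eq:euler} shows that $\rho^{ac}$ depends only on $t$. We now exclude a singular part in the interior at small times.

By the superposition principle \cite[Theorem 8.2.1]{ags}, $\rho(t)$ is the law of $\omega(t)$ for a random curve $\omega$ in $\bar D$ with $\E\int|\dot\omega|^2=A(\rho,m)$. Any random curve in $\bar D$ from $\rho_0$ to $\rho_1$ with finite mean energy gives an element of $\cH$ whose action is at most that energy. Hence $\omega$ is a dynamical optimal coupling for the length metric of $\bar D$. It is therefore a shortest path with constant, bounded speed, and the law of $(\omega(0),\omega(s))$ is cyclically monotone for the squared length metric, for every $s$ \cite[Theorems 5.10 and 7.21]{villani}.

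Let $B$ be a ball whose concentric double $2B$ lies in $D$. For small $t$, the paths with $\omega(t)\in B$ stay in $2B$ up to time $2t$, and there the length metric is Euclidean. They are straight on $[0,2t]$, so monotonicity between times $0$ and $2t$ gives $|\omega(t)-\tilde\omega(t)|\ge\frac12|\omega(0)-\tilde\omega(0)|$ for any two of them. Since $\rho_0$ has a density, so does $\rho(t)$ on $B$. This density is constant on $B$ for almost every small $t$. Letting $t\to0$ shows that $\rho_0$ is locally constant, hence uniform. The same holds for $\rho_1$, a contradiction.

(iii) We perturb by the heat flow, as in \cite{mtv}. On a convex domain the Neumann heat semigroup contracts $W_2$, decreases $\Ent(\nu)=\int\nu\log\nu$, and satisfies $\frac12\frac d{ds}W_2^2(e^{s\Delta}\nu,\mu)\le\Ent(\mu)-\Ent(e^{s\Delta}\nu)$ \cite[Sections 11.1--11.2]{ags}. Thus for $0\le s<s'$,
\[
W_2^2(e^{s'\Delta}\nu,e^{s\Delta}\mu)\le W_2^2(\nu,\mu)+2(s'-s)\big[\Ent(e^{s\Delta}\mu)-\Ent(e^{s'\Delta}\nu)\big].
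\]
Fix $t_0\in(0,1)$ and put $\rho^\eps(t)=e^{s(t)\Delta}\rho(t)$, where $s(t)=\eps\min\{t/t_0,(1-t)/(1-t_0)\}$. Apply the inequality to consecutive points of a partition containing $t_0$, divide by the time steps, and sum. Taking the supremum over partitions gives
\[
\int_0^1|(\rho^\eps)'|^2dt\le A(\rho,m)+\frac{2\eps}{t_0(1-t_0)}\big[(1-t_0)\Ent(\rho_0)+t_0\Ent(\rho_1)-\Ent(\rho^\eps(t_0))\big].
\]
Jensen's inequality gives $U(\rho^\eps)\ge U(\rho)$, so minimality forces the bracket to be nonnegative. Letting $\eps\to0$ gives $\Ent(\rho(t_0))<\infty$. Hence every minimizer is absolutely continuous. Strict concavity of $s\mapsto s^q$ now determines $\rho$, and strict convexity of $A(\rho,\cdot)$ determines $m$.
\end{proof}

\section{The leading term of the Monte Carlo error}\label{sec:mc}

In this section $h=N^{-1/d}$, and we drop the index $N$ from $\alpha,\Lambda,M,\lambda$. We use the following standard estimates, proved in appendix \ref{app}.

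\begin{lemma}\label{lem:emp}
\begin{enumerate}
\item[(i)] Let $Z$ be a function of $n$ independent random points that changes by at most $c$ when one point is moved. Then $\E|Z-\E Z|\le c\sqrt n$. For $k$ such functions, $\E\max_j(Z_j-\E Z_j)\le c\sqrt{n\log k}$. If $Z_N$ is such a function of $X_1,\dots,X_N$ with $c=C/N$, then $Z_N-\E Z_N=o(h)$ almost surely.
\item[(ii)] Let $\nu_n$ be the empirical measure of $n$ independent samples from a law $\nu$ on $\bar D$ or on a unit cube. For a grid of cubes $Q$ with side $r\le1$ and centers $c_Q$,
\[
r\,\E\sum_Q|(\nu_n-\nu)(Q)|+\E\sup_{\operatorname{Lip}f\le1}\sum_Qf(c_Q)(\nu_n-\nu)(Q)\le Cn^{-1/2}r^{1-d/2}.
\]
Moreover $\E W_1(\nu_n,\nu)\le Cn^{-1/d}$.
\item[(iii)] For $h\le r\le1$, let $\Delta_r$ be the supremum of $\int g\,d(\mu_N-\rho_0)$ over $g\in C^2(\bar D)$ with $|\nabla g|\le1$ and $|\nabla^2g|\le1/r$. Then $\E\Delta_r\le Ch(h/r)^{1/(2d-1)}$.
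\end{enumerate}
\end{lemma}

\subsection{The cell problem}

Let $Q_0=(-\frac12,\frac12)^d$. Let $\cW$ be the set of $C^{1,1}$ fields $w:Q_0\to\R^d$ with $|\nabla^2w|\le1$, and $\cW_c$ the subset of smooth compactly supported ones. For points $Y_1,\dots,Y_n\in Q_0$ and $\cW'\subset\cW$, put
\[
\sigma=\sum_{i=1}^n\delta_{Y_i}-n\,dx,\qquad S(\cW')=\sup_{w\in\cW'}\int_{Q_0}\dv w\,d\sigma .
\]
Since $\dv w$ has bounded Lipschitz constant, adding or moving one point changes $S(\cW')$ by at most $C$. For a cube $Q$ of side $r$, we write $n_Q$ for the number of points in $Q$, and $S_Q$ for the same functional of these points rescaled to $Q_0$. The rescaling $w\mapsto r^2w(\cdot/r)$ preserves the bound on $\nabla^2w$ and multiplies the divergence by $r$.

For independent uniform points, let $a_n=\E S(\cW)$ and $b_n=\E S(\cW_c)$. Both sequences have bounded increments, and $0\le b_n\le a_n\le Cn^q$ by Lemma \ref{lem:emp}(ii).

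\begin{proposition}\label{prop:cell}
There is $\kappa=\kappa(d)\in(0,\infty)$ such that $\lim a_n/n^q=\lim b_n/n^q=\kappa$.
\end{proposition}
\begin{proof}
\emph{Step 1: compactly supported fields.} Fix an integer $p\ge1$ and divide $Q_0$ into $k^d$ equal cubes, where $k=\lfloor(n/p)^{1/d}\rfloor$. Adding fields supported in these cubes gives $b_n\ge k^{d-1}\E b_{n_Q}$. Here $n_Q$ is binomial with mean tending to $p$, so
\[
\liminf_n b_n/n^q\ge(b_p-C\sqrt p)/p^q .
\]
Since $q>1/2$, the limit $\kappa=\lim b_n/n^q$ exists. For $p=1$ we have $\mathbb P(n_Q=1)\to e^{-1}$, and hence $\kappa\ge b_1/e>0$.

\emph{Step 2: nearly quadratic fields.} Let $1/\eps\ge3$ be an integer. Let $\cW_\eps$ consist of those $w\in\cW$ for which $|w-P|+|\nabla(w-P)|\le\eps^4$ for some polynomial field $P\in\cW$ of degree at most two. Put $a_n^\eps=\E S(\cW_\eps)$. We claim that
\begin{equation}\label{eq:step2}
\limsup_na_n^\eps/n^q\le\kappa+C\eps .
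\end{equation}
Choose $\chi\in C_c^\infty(Q_0;[0,1])$ equal to $1$ outside the boundary layer of width $\eps$, with $|\nabla^j\chi|\le C\eps^{-j}$ for $j\le3$. With $g=w-P$, write
\[
w=P+(1-\chi)g+\chi g .
\]
The function $\dv P$ is affine with bounded slope, so $P$ contributes at most $C\sqrt n$ to $a_n^\eps$. The function $\dv((1-\chi)g)$ has bounded Lipschitz norm and is supported in at most $2d\eps^{1-d}$ cubes of side $\eps$. By Lemma \ref{lem:emp}(ii), applied conditionally on $n_Q$, each cube contributes at most $C\eps(n\eps^d)^q+C\sqrt n$. The total is at most $C\eps n^q+C_\eps\sqrt n$.

For the third term, note that
\[
\nabla^2P+\nabla^2(\chi g)=\chi\nabla^2w+(1-\chi)\nabla^2P+O(\eps).
\]
Thus, for some $H$ in a fixed finite $\eps$-net of the unit ball of arrays, $|H+\nabla^2(\chi g)|\le1+C_0\eps$. Let $S_H$ be the supremum of $\int\dv\tilde g\,d\sigma$ over compactly supported $C^{1,1}$ fields with $|H+\nabla^2\tilde g|\le1+C_0\eps$. If $g_+$ and $g_-$ are admissible for $H$ and $-H$, then $|\nabla^2(g_++g_-)|\le2(1+C_0\eps)$. After mollification this gives
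\[
S_H+S_{-H}\le2(1+C_0\eps)S(\cW_c).
\]
The reflection $\tilde g(x)\mapsto-\tilde g(-x)$ exchanges the two constraints and replaces $\dv\tilde g$ by $(\dv\tilde g)(-x)$. The reflected points are again independent and uniform, so $S_H$ and $S_{-H}$ have the same law. Therefore $\E S_H\le(1+C_0\eps)b_n$. By Lemma \ref{lem:emp}(i), taking the maximum over the net adds at most $C_\eps\sqrt n$. This proves \eqref{eq:step2}.

\emph{Step 3: general fields.} We use quantitative differentiation, in the spirit of \cite{dorr}. There is an integer $k\ge2$, depending on $\eps$, with the following property. If $w\in\cW$, and the averages of $\nabla^2w$ over the $k^d$ equal subcubes differ from its average over $Q_0$ by at most $1/k$ in $L^2(Q_0)$, then $w\in\cW_\eps$. Otherwise take a counterexample $w_k$ for each $k$ and subtract its first order Taylor polynomial at $0$. Along a subsequence, $w_k\to P$ in $C^1$ and the averages over $Q_0$ converge to some $H$ with $|H|\le1$. Testing against smooth functions shows that $\nabla^2P=H$, a contradiction.

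Now fix $w\in\cW$. Call a $k$-adic cube \emph{good} if the rescaled restriction of $w$ to it lies in $\cW_\eps$. Let $H_j$ be the function obtained by averaging $\nabla^2w$ on the cubes of side $k^{-j}$. The fraction of these cubes that are bad is at most $k^2\|H_{j+1}-H_j\|_{L^2}^2$. By orthogonality, $\sum_j\|H_{j+1}-H_j\|_{L^2}^2\le1$. Hence this fraction is at most $\eps$ for some $j<j_0:=k^2/\eps$. For that $j$ and $r=k^{-j}$,
\[
\int\dv w\,d\sigma\le r\sum_{Q\text{ good}}S_Q(\cW_\eps)+r\sum_{Q\text{ bad}}S_Q(\cW)+C\sum_Q|n_Q-nr^d| .
\]
Put $n_j=\lfloor nk^{-jd}\rfloor$. By Lemma \ref{lem:emp}(i), applied conditionally on $n_Q$, and by boundedness of the increments, $S_Q(\cW_\eps)$ and $S_Q(\cW)$ are within $C\sqrt n$ of $a^\eps_{n_j}$ and $a_{n_j}$ in $L^1(\mathbb P)$. We add these errors over all cubes of all generations below $j_0$, so that the total does not depend on $w$. This yields
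\[
a_n\le\max_{j<j_0}k^{j(d-1)}\big(a_{n_j}^\eps+\eps a_{n_j}\big)+C_\eps\sqrt n .
\]
Since $k^{j(d-1)}n_j^q\le n^q$, \eqref{eq:step2} gives $\limsup a_n/n^q\le\kappa+C\eps$. Let $\eps\to0$.
\end{proof}

\subsection{A bound that is uniform over all flows}

\begin{proposition}\label{prop:upper}
Almost surely, uniformly in $v\in V_N$,
\[
|J_N(v)-\bar J_N(v)|\le\kappa\lambda\,U(v)+o(\lambda+\alpha^{-1}).
\]
\end{proposition}
\begin{proof}
Put $K=e^\Lambda$. By \eqref{eq:ass}, $K^p\lambda^s\to0$ for all $p,s>0$. We work at the scale
\[
r=Lh,\qquad L=\lambda^{-1/8},\qquad\text{so that}\qquad Mr=\lambda^{7/8},\quad Mr^2=\lambda^{3/4}h .
\]
Let $\cZ$ be the set of all flow maps $z_t$ of fields in $V_N$, and write $\rho_z=z_\#\rho_0$. Differentiating \eqref{eq:ode} and using $\rho_z\circ z=\rho_0e^{-\ell}$, we find for $z\in\cZ$
\begin{equation}\label{eq:flow}
|\nabla z|,\ |(\nabla z)^{-1}|\le K,\qquad|\nabla^2z|\le CMK^3,\qquad\rho_z\le CK^d,\qquad|\nabla\log\rho_z|\le CMK^2 .
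\end{equation}
Let $\mathcal F$ be the set of functions $\dv w$, where $w$ is smooth on $\bar D$ and $|\nabla^2w|\le1$. Extend each of them to $\R^d$ with Lipschitz constant $C$, and define
\[
\Psi(z)=\sup_{f\in\mathcal F}\int f\circ z\,d(\mu_N-\rho_0).
\]

\emph{Step 1: a fixed map.} We show that, uniformly in $z\in\cZ$,
\begin{equation}\label{eq:fixed}
\E\Psi(z)\le\kappa h\int_D\rho_z^q\,dx+o(h).
\end{equation}
The measure $\nu_N=z_\#\mu_N$ is an empirical measure of $\nu=\rho_z$. On a grid of side $r$,
\[
\int f\,d(\nu_N-\nu)=\sum_Qf(c_Q)(\nu_N-\nu)(Q)+\sum_Q\int_Q(f-f(c_Q))\,d(\nu_N-\nu).
\]
We bound the expected supremum over $f$ of each part. By Lemma \ref{lem:emp}(ii), the first sum contributes at most $CN^{-1/2}r^{1-d/2}=ChL^{1-d/2}$. The cubes meeting $\partial D$ have total $\nu$-mass at most $CK^dr$, so they contribute at most $CK^dr^2$ to the second sum.

On each cube inside $D$, replace $\nu$ by $\nu_N(Q)\nu_Q$, where $\nu_Q$ is the normalized restriction of $\nu$. By Lemma \ref{lem:emp}(ii), this costs at most $ChL^{1-d/2}$ in total. Given $n_Q$, the points in $Q$ are independent with law $\nu_Q$. By \eqref{eq:flow}, this law is within $CMK^2r$ of the uniform law in total variation. Coupling with uniform points bounds the conditional contribution of $Q$ by
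\[
\frac rN\big(a_{n_Q}+CMK^2r\,n_Q\big).
\]
For any $\eps>0$, Proposition \ref{prop:cell} and Jensen's inequality give $\E a_{n_Q}\le(\kappa+\eps)(N\nu(Q))^q+C_\eps$. Also $r\nu(Q)^q\le(1+CMK^2r)\int_Q\rho_z^q$ by \eqref{eq:flow}. Summing, we obtain
\[
\E\Psi(z)\le(\kappa+\eps)(1+CMK^2r)\,h\int_D\rho_z^q\,dx+C_\eps hL^{1-d}+ChL^{1-d/2}+CK^dMr^2 ,
\]
which proves \eqref{eq:fixed}.

\emph{Step 2: all maps at once.} Let $f_r$ be the mollification of $f$ at scale $r$. Define $\Psi_r$ like $\Psi$, with $f-f_r$ in place of $f$. Since $Mr\le1$, the function $g=f_r\circ z$ satisfies
\begin{equation}\label{eq:g}
|\nabla g|\le CK^3,\qquad|\nabla^2g|\le CK^3/r .
\end{equation}
Hence $\sup_\cZ|\Psi-\Psi_r|\le CK^3\Delta_r$, which has expectation $o(h)$ by Lemma \ref{lem:emp}(iii).

Since $|f-f_r|\le Cr$, moving one sample changes $\Psi_r(z)$ by at most $Cr/N$. Moreover $|\Psi_r(z)-\Psi_r(z')|\le C\|z-z'\|_\infty$. By \eqref{eq:flow} and the entropy bound \eqref{eq:entropy}, $\cZ$ has a net of mesh $h/L$ in the uniform norm whose cardinality has logarithm at most
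\[
C(MK^3L/h)^{d/2}=CN(\lambda K^3L)^{d/2}.
\]
Lemma \ref{lem:emp}(i) therefore gives
\[
\E\sup_\cZ(\Psi_r-\E\Psi_r)\le Ch/L+ChL(\lambda K^3L)^{d/4}=o(h).
\]
Together with \eqref{eq:fixed}, this shows that $Z_N=\sup_\cZ[\Psi(z)-\kappa h\int\rho_z^q]$ satisfies $\E Z_N\le o(h)$. Moving one sample changes $Z_N$ by at most $C/N$. By Lemma \ref{lem:emp}(i), $Z_N\le o(h)$ almost surely.

\emph{Step 3: the terms of the loss.} Taking $w=\pm v(\cdot,t)/M$ gives
\[
\Big|\int\ell(\cdot,1)\,d(\mu_N-\rho_0)\Big|\le M\int_0^1\Psi(z_t)\,dt\le\kappa\lambda U(v)+MZ_N .
\]
The functions $g=\log\rho_0-\log\rho_1\circ z$, for $z\in\cZ$, are uniformly bounded and satisfy \eqref{eq:g}. By Lemma \ref{lem:emp}(i) and (iii), the supremum of $|\int g\,d(\mu_N-\rho_0)|$ over them is almost surely $o(h)$. Finally, $x\mapsto\int_0^1|v(z_t(x),t)|^2dt$ has Lipschitz constant at most $C\Lambda^2K$, and $W_1(\mu_N,\rho_0)=O(h)$ almost surely by Lemma \ref{lem:emp}(i) and (ii). The kinetic term thus contributes $O(K^3h/\alpha)=o(1/\alpha)$.
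\end{proof}

\subsection{Velocity fields that attain the bound}

\begin{proposition}\label{prop:lower}
Let $u$ be a connecting field. Almost surely there are $v_N\in V_N$ converging uniformly to $u$ such that
\[
J_N(v_N)\le\alpha^{-1}A(u)-\kappa\lambda\,U(u)+o(\lambda+\alpha^{-1}).
\]
\end{proposition}
\begin{proof}
Constants may now depend on $u$. Let $y_t$ be the flow of $u$, and $\rho=\rho^u$. Fix a large integer $L$ and let $r=Lh$.

For fixed $t$, the points $y_t(X_i)$ are independent with law $\rho(t)$. Let $T_N(t)$ be the supremum of $\frac1N\sum_i\dv w(y_t(X_i))$ over smooth $w$ with $|\nabla^2w|\le1$ that are compactly supported in the union of the open grid cubes of side $r$ inside $D$. Then $T_N(t)=\frac rN\sum_QS_Q(\cW_c)$. The coupling used above gives
\[
\E T_N(t)=\frac rN\sum_Q\E b_{n_Q}+O(r^2).
\]
The mean $p_Q=N\int_Q\rho(t)$ of $n_Q$ is at least $L^d/C$, and $\E b_{n_Q}\ge b_{\lfloor p_Q\rfloor}-C\sqrt{p_Q}$. Jensen's inequality gives $r(\int_Q\rho(t))^q\ge\int_Q\rho(t)^q$. By Proposition \ref{prop:cell} and Lemma \ref{lem:emp}(i), there are numbers $\delta_L\to0$ such that almost surely, for all large $L$ and all rational $t$,
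\begin{equation}\label{eq:gain}
\liminf_NT_N(t)/h\ge(\kappa-\delta_L)\int_D\rho(t)^q\,dx .
\end{equation}

Let $1/\tau$ be a large integer and $t_j=j\tau$ for $0\le j<1/\tau$. Choose $w_j$ attaining $T_N(t_j)$ up to $o(h)$. Since $w_j$ vanishes near the faces of each cube, $|\nabla w_j|\le Cr$ and $|w_j|\le Cr^2$. We let this field travel with the samples. For $t\in[t_j,t_j+\tau]$, put $\psi_t=y_{t_j}\circ y_t^{-1}$ and
\begin{equation}\label{eq:w}
w(x,t)=\chi_j(t)\,\nabla\psi_t(x)^{\mathsf T}w_j(\psi_t(x)),
\end{equation}
where $\chi_j\in C_c^\infty((t_j,t_j+\tau);[0,1])$ has integral $\tau(1-\tau)$. This field is smooth and vanishes near $\partial D$. Since $\|\psi_t-\mathrm{id}\|_{C^3}\le C\tau$, we have
\begin{gather*}
|w|\le Cr^2,\qquad|\nabla w|+|\partial_tw|\le C_\tau r,\qquad|\nabla^2w|\le1+C_1\tau,\\
(\dv w)(y_t(x),t)=\chi_j(t)\big[(\dv w_j)(y_{t_j}(x))+O(\tau r)\big].
\end{gather*}
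Set $v_N=u+(1-2C_1\tau)Mw$. Because $M,\Lambda\to\infty$ and $Mr=L\lambda\to0$, we have $v_N\in V_N$ for large $N$, and $v_N\to u$ uniformly.

By Gr\"onwall's inequality with the Lipschitz constant of $u$, the flow $z_t$ of $v_N$ satisfies $|z_t-y_t|\le CMr^2$. The function $\dv v_N$ is $CM$-Lipschitz. Replacing $z$ by $y$ in $\log\rho_1(z_1)+\int_0^1(\dv v_N)(z_t,t)\,dt$ therefore costs at most $CM^2r^2=CL^2\lambda^2=o(\lambda)$. Since $u$ is connecting,
\[
\log\rho_0(x)-\log\rho_1(y_1(x))-\int_0^1(\dv u)(y_t(x),t)\,dt=0\qquad\text{for every }x .
\]
The empirical kinetic energy of $v_N$ tends to $A(u)$, by uniform convergence and the law of large numbers. With \eqref{eq:gain} we conclude that
\[
J_N(v_N)\le\frac{A(u)+o(1)}\alpha-(1-2C_1\tau)(1-\tau)\lambda\Big[(\kappa-\delta_L)\sum_j\tau\int_D\rho(t_j)^qdx-C\tau L\Big]+o(\lambda).
\]
Let $\tau\to0$ and then $L\to\infty$, and take a diagonal sequence.
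\end{proof}

\section{Convergence from OT-Flow to the planning problem}\label{sec:conv}

\subsection{$\Gamma$-convergence in the joint limit}

When $\alpha_N<\infty$, define $F_N(\rho^v,m^v)=\alpha_NJ_N(v)$ for $v\in V_N$, and $F_N=+\infty$ on all other pairs.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, and let $\kappa$ be as in Proposition \ref{prop:cell}. Almost surely, the following hold for every sequence $(v_N)$ of asymptotic minimizers.
\begin{enumerate}
\item[(i)] If $\beta<\infty$, then $F_N$ $\Gamma$-converges to $G_{\kappa\beta}+\mathbf 1_\cH$.
\item[(ii)] If $\beta<\infty$, then
\[
\alpha_NJ_N(v_N)\to\min_\cH G_{\kappa\beta},\qquad\KL[\rho^{v_N}(1)\|\rho_1]=o(1/\alpha_N).
\]
Every subsequence of $(\rho^{v_N},m^{v_N})$ has a further subsequence converging to a minimizer $(\rho,m)$ of $G_{\kappa\beta}$, with $A(v_N)\to A(\rho,m)$. If $\beta>0$ and $D$ is convex, the whole sequence converges, and $\rho^{v_N}\to\rho$ in $L^1(D\times(0,1))$.
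\item[(iii)] If $\beta=\infty$, then
\[
J_N(v_N)/\lambda_N\to-\kappa|D|^{1/d},\qquad\KL[\rho^{v_N}(1)\|\rho_1]=o(\lambda_N),
\]
and $\rho^{v_N}\to1/|D|$ in $L^1(D\times(0,1))$.
\end{enumerate}
\end{theorem}

The divergence above also equals $\KL[\rho_0\|(z_1^{-1})_\#\rho_1]$. So the law of the generated samples converges to $\rho_0$ for every $\beta$, although the path depends on $\beta$.

\begin{proof}
By separability, a fixed countable family of connecting fields suffices in Lemma \ref{lem:dense}. We work on the event where Proposition \ref{prop:upper} holds and Proposition \ref{prop:lower} holds for this family.

(i) Multiplying Proposition \ref{prop:upper} by $\alpha_N$, and recalling that $U$ is bounded, we get uniformly on $V_N$
\begin{equation}\label{eq:liminf}
\alpha_NJ_N(v)\ge\alpha_N\KL[\rho^v(1)\|\rho_1]+G_{\kappa\beta}(v)-o(1).
\end{equation}
If $F_N$ is bounded above along a sequence, then the actions are bounded and the terminal densities converge to $\rho_1$ by Pinsker's inequality. Such a sequence is weakly precompact, and its limit points satisfy \eqref{eq:ce}. The lower bound follows from \eqref{eq:liminf} and semi-continuity.

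For $u$ in the countable family, Proposition \ref{prop:lower} gives a recovery sequence at $(\rho^u,m^u)$, because uniform convergence of the fields implies that of their flows. Lemma \ref{lem:dense} and a diagonal argument extend this to all of $\cH$.

(ii) The upper bound in (i) gives $\limsup\alpha_NJ_N(v_N)\le\min_\cH G_{\kappa\beta}$. By \eqref{eq:liminf} and the compactness just noted, every limit point $(\rho,m)$ is a minimizer, both $\alpha_NJ_N(v_N)$ and $G_{\kappa\beta}(v_N)$ tend to the minimum, and $\alpha_N\KL\to0$. The functionals $A$ and $-\kappa\beta U$ are lower semi-continuous, and along a convergent subsequence their sum tends to its value at $(\rho,m)$. Hence so does each of them.

If $\beta>0$ and $D$ is convex, the limit is unique and has a density by Proposition \ref{prop:limit}(iii). Since $U(v_N)\to U(\rho)$ and $U$ is upper semi-continuous, the nonnegative functions
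\[
\Big(\frac{\rho^{v_N}+\rho}2\Big)^q-\frac{(\rho^{v_N})^q+\rho^q}2
\]
tend to $0$ in $L^1$. By strict concavity $\rho^{v_N}\to\rho$ in measure. The masses agree, so the convergence holds in $L^1$.

(iii) Let $\bar\rho=1/|D|$. Consider the path that goes from $\rho_0$ to $\bar\rho$ along a segment in a short time, rests there, and goes to $\rho_1$ in a short time. By Lemma \ref{lem:dense}, the supremum of $U(u)$ over our family is $|D|^{1/d}$. Since $1/\alpha_N=o(\lambda_N)$, Propositions \ref{prop:upper} and \ref{prop:lower} give
\[
\bar J_N(v_N)/\lambda_N-\kappa U(v_N)-o(1)\le J_N(v_N)/\lambda_N\le-\kappa|D|^{1/d}+o(1).
\]
As $\bar J_N\ge\KL\ge0$ and $U\le|D|^{1/d}$, the first two claims follow, and $U(v_N)\to|D|^{1/d}$. The nonnegative functions $\bar\rho^{\,q}+q\bar\rho^{\,q-1}(\rho^{v_N}-\bar\rho)-(\rho^{v_N})^q$ then tend to $0$ in $L^1$, and we conclude as in (ii).
\end{proof}

The theorem has direct consequences for the two properties that OT-Flow is designed to have.

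\begin{corollary}\label{cor}
Suppose that $\rho_0,\rho_1$ are not both uniform. Almost surely, asymptotic minimizers satisfy $A(v_N)\to\min_\cH A$ if $\beta=0$, $\liminf A(v_N)>\min_\cH A$ if $0<\beta<\infty$, and $A(v_N)\to\infty$ if $\beta=\infty$. If $0<\beta<\infty$ and $D$ is convex, their flows $z^N$ also stay away from uniform straight-line motion:
\[
\liminf_N\int_0^1\!\!\int_D\big|\partial_tz^N_t(x)-(z^N_1(x)-x)\big|^2\rho_0(x)\,dx\,dt>0 .
\]
\end{corollary}
\begin{proof}
For $\beta<\infty$, combine Theorem \ref{thm:main}(ii) with Proposition \ref{prop:limit}(ii). For $\beta=\infty$, a subsequence with bounded action would have a limit point in $\cH$ with density $1/|D|$. Continuity in time would then make both endpoints uniform.

Suppose that the last integral tends to $0$ along a subsequence. For $\xi\in C_c^\infty(D\times(0,1);\R^d)$,
\[
\int v_N\cdot(\partial_t\xi+(\nabla\xi)v_N)\,d\rho^{v_N}=\iint\big(\partial_tz_t^N-(z_1^N-x)\big)\cdot\frac d{dt}\xi(z^N_t,t)\,\rho_0\,dx\,dt\to0 .
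\]
Convergence of the actions implies $\rho^{v_N}v_N\otimes v_N\Rightarrow\rho v\otimes v$ \cite[Theorem 5.4.4]{ags}. So the left side of \eqref{eq:euler} vanishes for the limit. Since $\rho$ is absolutely continuous, it is uniform at all times, a contradiction.
\end{proof}

\subsection{Potential velocity fields}

The implementation in \cite{onken} parameterizes $v=-\nabla\Phi$. This can only affect the constant.

\begin{proposition}
If $V_N$ is replaced by its subset of gradient fields, then Theorem \ref{thm:main}(ii), (iii) and Corollary \ref{cor} hold with a constant $\kappa'(d)\in(0,\kappa]$ in place of $\kappa$.
\end{proposition}
\begin{proof}
Restrict all fields in section \ref{sec:mc}, including the polynomials $P$, to gradients, with compactly supported potentials for compactly supported fields. Sums, rescaling, mollification, reflection, subtraction of Taylor polynomials and $C^1$ limits preserve gradients. So does \eqref{eq:w}, since $(\nabla\psi)^{\mathsf T}(\nabla\phi)\circ\psi=\nabla(\phi\circ\psi)$.

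The only operation to change is the cutoff in Step 2 of Proposition \ref{prop:cell}. There $g=\nabla\phi$ with $|\phi|\le C\eps^4$, and we replace $\chi g$ by $\nabla(\chi\phi)$. The second derivatives of this field equal $\chi\nabla^2g+O(\eps)$, and it agrees with $g$ outside the boundary layer, as required. Thus Propositions \ref{prop:cell} and \ref{prop:upper} hold with a constant $\kappa'\in(0,\kappa]$, and so does Proposition \ref{prop:lower} when $u$ is a gradient.

Any connecting field $u$ can be replaced by $-\nabla\Phi$, where $\dv(\rho^u\nabla\Phi)=\partial_t\rho^u$ and $\partial_{\mathbf n}\Phi=0$. This is the projection of $u$ onto gradients in $L^2(\rho^u(t))$. It is smooth, generates the same densities, and has no larger action. The upper bounds on $\inf J_N$ therefore persist. The proofs of (ii) and (iii) need only these bounds and Proposition \ref{prop:upper}.
\end{proof}

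\section{Conclusion and discussion}\label{sec:dis}

We have identified the limit of OT-Flow when the sample size, the penalty parameter and the capacity grow together. The Monte Carlo error of the log-determinant acts as the running cost $-\kappa MN^{-1/d}\iint\rho^{1-1/d}$. When it is comparable with the kinetic penalty, it adds a pressure to the equations of optimal transport. When it dominates, it drives the flow through the uniform distribution. Neither effect shows in the limiting law of the generated samples.

The results concern near-global minimizers, smooth positive densities, and networks wide enough to exhaust the derivative bounds \eqref{eq:class}. They do not describe a narrow network or a particular optimizer. We have no closed formula for $\kappa$. The case $d=2$ is not covered, since large scales then contribute to the error as well. The growth condition on $\Lambda_N$ prevents a flow from rearranging the sample at the scale of its spacing. It would be interesting to know whether faster growth allows the flow to order the sample, and so to increase $\kappa$.

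\appendix
\section{Estimates for empirical measures}\label{app}

For $k=1,2$, the logarithm of the $\delta$-covering number, in the uniform norm, of the ball of radius $R$ in $C^k(\bar D)$ is at most
\begin{equation}\label{eq:entropy}
C(R/\delta)^{d/k}.
\end{equation}
This is the Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{vw}, applied after extension to a cube.

\begin{proof}[Proof of Lemma \ref{lem:emp}]
(i) The bounded differences inequality \cite[Theorem 6.2 and its proof]{blm} gives $\E e^{s(Z-\E Z)}\le e^{s^2nc^2/8}$ for all real $s$. This implies the first two claims. For $c=C/N$ it gives $\mathbb P(|Z_N-\E Z_N|>\eps h)\le2\exp(-2\eps^2N^{1-2/d}/C^2)$, which is summable since $d\ge3$.

(ii) We follow Dudley \cite{dudley}. On a grid of side $s\le2$, the Cauchy--Schwarz inequality gives
\[
\E\sum_Q|(\nu_n-\nu)(Q)|\le\sum_Q\sqrt{\nu(Q)/n}\le Cn^{-1/2}s^{-d/2}.
\]
Take nested grids of sides $2^jr$, up to a side in $(1,2]$, and subtract a constant so that $|f|\le C$ on the cubes involved. Replacing each center successively by the center of the parent cube bounds the expected supremum by $Cn^{-1/2}\sum_j(2^jr)^{1-d/2}\le Cn^{-1/2}r^{1-d/2}$. The choice $r=n^{-1/d}$ gives the bound on $W_1$.

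(iii) Normalize $g$ to vanish at a fixed point. By \eqref{eq:entropy}, the logarithm of the $\delta$-covering number of the class is at most
\[
C\min\{\delta^{-d},(r\delta)^{-d/2}\}\le C\delta^{-d}(\delta/r)^{1/2}.
\]
Symmetrization and the truncated entropy integral \cite[Theorem 5.22]{wain} give, for every $\delta_0>0$,
\[
\E\Delta_r\le C\delta_0+CN^{-1/2}\int_{\delta_0}^\infty\delta^{-d/2}(\delta/r)^{1/4}d\delta\le C\delta_0+Ch^{d/2}r^{-1/4}\delta_0^{5/4-d/2}.
\]
Take $\delta_0=h(h/r)^{1/(2d-1)}$.
\end{proof}

\end{document}
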